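# Online Robust Q-Learning at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust reinforcement learning (RL) seeks a policy whose cost is small under every transition kernel near a nominal one. We study the tabular model-free problem: the learner sees one trajectory of the unknown nominal model and stores $O(|\mathcal S||\mathcal A|)$ numbers. For both the $R$-contamination and the total variation uncertainty sets, we give an online algorithm that finds an $\epsilon$-accurate robust Q-function and an $\epsilon$-optimal robust policy from

$$\tilde O\left(\frac{1}{\mu_{\min}(1-\gamma)^2\max\{1-\gamma,R\}\,\epsilon^2}+\frac{1}{\mu_{\min}\max\{1-\gamma,R\}^2}+t_{\rm hit}\right)$$

transitions. Here $\mu_{\min}$ is the smallest stationary probability of the behavior chain and $t_{\rm hit}$ is its largest expected hitting time. The algorithm needs neither quantity, and it certifies its own error. We show that the first and last terms are unavoidable. For total variation, the result removes a factor $1/(1-\gamma)$ from each term of the best previous bound.

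## 1 Introduction

A policy trained in a simulator may behave poorly once the dynamics change. Robust Markov decision processes (MDPs) guard against this by optimizing the worst case over a set of kernels (Iyengar, 2005; Nilim and El Ghaoui, 2005). Wang and Zou (2021) showed that this can be done online, from one trajectory and without storing a model. Their robust Q-learning algorithm for the $R$-contamination set needs $\tilde O\big(\frac{1}{\mu_{\min}(1-\gamma)^5\epsilon^2}+\frac{t_{\rm mix}}{\mu_{\min}(1-\gamma)}\big)$ samples.

Later work improves parts of this bound. To our knowledge, none attains both the optimal statistical term and the optimal exploration term, and for total variation (TV) sets neither has been attained by a model-free method. To compare results, define the nominal and robust horizons

$$H=\frac1{1-\gamma},\qquad h=\frac1{1-\gamma(1-R)}.$$

They satisfy $\max\{1-\gamma,R\}\le 1/h\le2\max\{1-\gamma,R\}$. Our contributions are the following.

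- We design a two-sided robust Q-learning algorithm for both uncertainty sets. It maintains a lower bound on the optimal robust Q-function and an upper bound on the robust Q-function of its current policy.
- We prove the bound in the last row of Table 1. Since $t_{\rm hit}\le2t_{\rm mix}/\mu_{\min}$, it is at most every other row, up to logarithms, for all $\epsilon\le H$. The other rows concern Q-function error, while ours also gives an $\epsilon$-optimal policy. The bound is new even for $R=0$.
- We prove a lower bound that matches up to logarithms whenever $\epsilon\le H/\sqrt h$.

| Work | Set | Transitions, up to logarithms |
|---|---|---|
| Wang and Zou (2021) | contamination | $\frac{H^5}{\mu_{\min}\epsilon^2}+\frac{Ht_{\rm mix}}{\mu_{\min}}$ |
| Li et al. (2022)† | contamination | $\frac{hH^2}{\mu_{\min}\epsilon^2}+\frac{h^3}{\mu_{\min}}+\frac{ht_{\rm mix}}{\mu_{\min}}$ |
| Peng (2026b)†, $\epsilon\le H/h$ | contamination | $\frac{h^2H^2}{\mu_{\min}\epsilon^2}+t_{\rm hit}$ |
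| Jiao and Li (2026) | TV | $\frac{hH^3}{\mu_{\min}\epsilon^2}+\frac{Ht_{\rm mix}}{\mu_{\min}}$ |
| **Theorem 3** | **both** | $\frac{hH^2}{\mu_{\min}\epsilon^2}+\frac{h^2}{\mu_{\min}}+t_{\rm hit}$ |

*Table 1: Model-free bounds for one trajectory. Rows marked † are non-robust results, which we have transferred through Lemma 1. Peng uses the hitting time of the reversed chain, which is within a factor 2 of $t_{\rm hit}$.*

### 1.1 Related Work

**Model-Based Robust RL.** With a generative model, Shi et al. (2023) identified $|\mathcal S||\mathcal A|hH^2/\epsilon^2$ as the minimax rate for TV sets. Their method stores the empirical kernel. Wang, Ho and Petrik (2023) observed that $R$-contamination amounts to replacing $\gamma$ by $\gamma(1-R)$. Lemma 1 is a form of this observation that also covers TV.

**Model-Free Robust RL.** Generative-model algorithms include variance-reduced Q-learning for KL sets (Wang, Si, Blanchet and Zhou, 2023) and multilevel Monte Carlo (Wang, Zou and Wang, 2024). The closest work is Jiao and Li (2026), who treat TV sets along one trajectory and come within a factor $H$ of the minimax rate. Like them, we estimate a threshold for each state-action pair under a frozen value function. We then show that a grid of constant size above this threshold remains accurate while the value function moves.

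**Variance Reduction.** We use reference values and monotone, confidence-shifted updates from Sidford et al. (2018); see also Wainwright (2019) and Li et al. (2022). Paired upper and lower estimates appear in Dann et al. (2019) and Li et al. (2021). Our potential function adapts the total variance argument of Azar et al. (2013), of which Chen et al. (2021) and Peng (2026b) use related quadratic forms. For $R=0$, Jin et al. (2024) reduced the accuracy-independent cost from $H^3$ to $H^2$ per pair using synchronized queries to a generative model. We reach the same order by a different method that works along a trajectory.

**Hitting-Time Bounds.** Peng (2026a,b) obtained an additive hitting-time term for TD learning and standard Q-learning, using Kac's formula and a reverse-time particle that follows a fixed policy. Here the relevant actions and worst-case kernels depend on the data. We therefore use a forward comparison of visit counts (Lemma 6) that holds for all such choices at once.

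## 2 Preliminaries

**Markov Decision Process.** The state and action spaces $\mathcal S,\mathcal A$ are finite, and $\gamma\in[0,1)$. A pair $x=(s,a)$ has cost $c(x)\in[0,1]$ and nominal next-state distribution $p_x$. For a measure $q$ and a function $W$ on $\mathcal S$, write $qW=\sum_sq(s)W(s)$. The learner observes $x_t=(s_t,a_t)$ and $c(x_t)$, where $a_t\sim\pi_b(\cdot|s_t)$ for a fixed behavior policy $\pi_b$, and $s_{t+1}\sim p_{x_t}$. The initial state is arbitrary.

**Robust Markov Decision Process.** At each visit to $x$, an adversary selects the next-state distribution from a compact set $\mathcal P_x$. Let $V^\pi,Q^\pi$ be the worst-case expected discounted costs of $\pi$, and $V^*,Q^*$ their minima over $\pi$. Put $\sigma_x(V)=\max_{p\in\mathcal P_x}pV$.

**Theorem 1** (Iyengar, 2005; Nilim and El Ghaoui, 2005). *Consider the map $Q\mapsto c+\gamma\sigma(V)$. If $V(s)=\min_aQ(s,a)$, it is a monotone $\gamma$-contraction with fixed point $Q^*$, and any greedy policy for $Q^*$ is optimal. If $V(s)=Q(s,\pi(s))$ for a deterministic policy $\pi$, it is a monotone $\gamma$-contraction with fixed point $Q^\pi$.*

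## 3 Contamination and Total Variation Uncertainty Sets

Fix a known radius $R\in[0,1]$. Both of our sets have the form $\mathcal P_x=\{q+Rq':q\in\mathcal K_x,\ q'\in\Delta(\mathcal S)\}$, where $\Delta(\mathcal S)$ is the probability simplex.

- The **$R$-contamination** set has $\mathcal K_x=\{(1-R)p_x\}$.
- The **TV** ball $\{p:d_{\rm TV}(p,p_x)\le R\}$ has $\mathcal K_x=\{q:0\le q\le p_x,\ \sum_sq(s)=1-R\}$. This follows from $d_{\rm TV}(p,p_x)=1-\sum_s\min\{p(s),p_x(s)\}$.

The component $Rq'$ contributes the same amount at every pair, so we remove it and restore it at the end. Define

$$\mathbf TW(x)=c(x)+\gamma\max_{q\in\mathcal K_x}qW,\qquad \Lambda U=U+\gamma RH\max_s\min_aU(s,a).$$

The map $U\mapsto\mathbf T(\min_aU)$ is a monotone $(1-1/h)$-contraction. Let $U^*$ be its fixed point, which has entries in $[0,h]$, and let $W^*=\min_aU^*$.

**Lemma 1.** *Let $W=\min_aU$. If $U\le\mathbf TW$, then $\Lambda U\le Q^*$. If $U\ge\mathbf TW$ and $\pi$ is greedy for $U$, then $\Lambda U\ge Q^\pi$. Moreover, $\|\Lambda U-\Lambda U'\|_\infty\le(H/h)\|U-U'\|_\infty$.*

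To estimate $\mathbf T$ from samples, set $f(w,\eta)=(1-R)w$ for contamination and $f(w,\eta)=\max\{w,\eta\}$ for TV. Let

$$\mathbf T_\eta W(x)=c(x)+\gamma\big(p_xf(W,\eta)-R\eta\big).$$

For contamination we use only $\eta=0$, and $\mathbf T_0=\mathbf T$. For TV,

$$\mathbf TW(x)=\min_\eta\mathbf T_\eta W(x),\tag{1}$$

with a minimizer in $[\min W,\max W]$. This is the formula of Rockafellar and Uryasev (2000). Indeed, $qW\le p_x(W-\eta)_++(1-R)\eta$ for every $q\in\mathcal K_x$. Equality holds when $\eta$ is an $R$-quantile of $W$ under $p_x$ and $q$ keeps the top mass $1-R$.

## 4 Two-Sided Robust Q-Learning

### 4.1 Algorithm Development

The algorithm keeps a nondecreasing table $U^-$ and a nonincreasing table $U^+$, with $W^\pm=\min_aU^\pm$. Each epoch halves a bound $D$ on their distance. Set

$$\kappa=2^{-9},\qquad L=\log\frac{10^4|\mathcal S||\mathcal A|T^2}{\delta},\qquad m=\lceil4hL/\kappa^2\rceil .$$

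A *batch* of $x$ is a run of consecutive visits to $x$, and $s'$ denotes the state following a visit. Batches of different pairs proceed in parallel. Every recorded number is clipped to $[0,1]$, and only running sums and sums of squares are stored. Empirical variances are normalized by the batch length.

---

**Algorithm 1: Two-Sided Robust Q-Learning**

**Input:** $T,\delta,\gamma,R$. **Initialization:** $U^-\equiv0$, $U^+\equiv h$.

For $k=0,1,\dots$, stopping as soon as $T$ transitions have been used:

1. Set $D=2^{-k}h$ and freeze the reference $B=W^-$.

2. *Reference stage.* Each pair $x$ performs (a) and then (b), using batches of length $4^km$. The stage ends when all pairs have finished.

   (a) For contamination, set $\eta_x=0$ and $\mathcal E_x=\{0\}$. For TV, start from $[l,r]=[0,h]$ and repeat the following $k+9$ times. Put $z=(l+r)/2$ and take a batch. If the fraction of its visits with $B(s')<z$ is at most $R$, set $l=z$; otherwise set $r=z$. After the last repetition, set $\eta_x=l$ and $\mathcal E_x=\{l+j\kappa D:j=0,\dots,1/\kappa\}$.

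   (b) On a new batch, compute the mean $\hat\nu_0$ and variance $\hat v_0$ of $f(B(s'),\eta_x)/h$.

3. *Update stage.* While $\|U^+-U^-\|_\infty>D/2$, observe a transition $(x,s')$. For both signs and all $\eta\in\mathcal E_x$, record
$$Z^\pm_\eta(s')=\big[f(W^\pm(s'),\eta)-f(B(s'),\eta_x)\big]/D .$$
Whenever $x$ completes a batch of length $m$, with means $\hat\nu^\pm_\eta$ and variances $\hat v^\pm_\eta$, set
$$Y^\pm_\eta=c(x)+\gamma\big(h\hat\nu_0+D\hat\nu^\pm_\eta-R\eta\big)\pm\kappa D\big(\hat v_0+\hat v^\pm_\eta+5/h\big),$$
$$U^-(x)\leftarrow\max\{U^-(x),\min_\eta Y^-_\eta\},\qquad U^+(x)\leftarrow\min\{U^+(x),\min_\eta Y^+_\eta\}.$$
Discard unfinished batches when the stage ends.

**Output:** $Q^\pm=\Lambda U^\pm$ and a greedy policy $\hat\pi$ for $U^+$.

---

Each transition is read once. Since $\kappa$ is an absolute constant, the memory is $O(|\mathcal S||\mathcal A|)$. Our first guarantee needs no assumption on $\pi_b$.

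**Theorem 2** (Certified Bounds). *With probability at least $1-\delta/2$, we have $Q^-\le Q^*\le Q^{\hat\pi}\le Q^+$.*

### 4.2 Finite-Time Error Bound

**Assumption 1.** The chain $(x_t)$ is irreducible on $\mathcal S\times\mathcal A$.

Let $\mu$ be its stationary distribution, and define

$$\mu_{\min}=\min_x\mu(x),\qquad t_{\rm hit}=\max_{x,y}\mathbb E\big[\min\{t\ge1:x_t=x\}\mid x_0=y\big].$$

Periodic chains are allowed. For an aperiodic chain, let $t_{\rm mix}$ be the first $t\ge1$ at which the law of $x_t$ is within TV distance $1/4$ of $\mu$ from every start. Lemma 5 shows that $t_{\rm hit}\le2t_{\rm mix}/\mu_{\min}$.

**Theorem 3** (Finite-Time Error Bound). *There is an absolute constant $C$ with the following property. Under Assumption 1, take either uncertainty set, any $\delta\in(0,1)$ and any $\epsilon\in(0,H]$. If*

$$T\ge C\left(\frac{hH^2}{\mu_{\min}\epsilon^2}+\frac{h^2}{\mu_{\min}}+t_{\rm hit}\right)L\log\frac{2H}{\epsilon},\tag{2}$$

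*then with probability at least $1-\delta$, the inequalities of Theorem 2 hold and $\|Q^+-Q^-\|_\infty\le\epsilon$. In particular, $\|Q^\pm-Q^*\|_\infty\le\epsilon$ and $\|V^{\hat\pi}-V^*\|_\infty\le\epsilon$.*

The proof rests on two facts. First, the reference comes from the lower table, so $B(s)\le\mathbf TB(s,a)$ for every action. This makes the variances of $W^\pm-B$ telescope along any sequence of actions, and batches of length $\tilde O(h)$ suffice.

Second, consider visit counts divided by stationary probabilities. The average of these normalized counts over the successors of $x$ cannot lag far behind that of $x$, however slowly the chain mixes. An epoch therefore pays $\tilde O(t_{\rm hit})$ once, although it carries out on the order of $h$ rounds of Bellman updates.

## 5 Minimax Lower Bound

The next result is a standard two-point argument in the style of Azar et al. (2013) and Shi et al. (2023). We include it to cover both sets in the trajectory model.

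**Theorem 4** (Lower Bound). *Let $\gamma\ge1/2$, $R\le1/2$, $\mu_0\le1/8$, $t_0\ge h/\mu_0$ and $\epsilon\le H/1200$. Fix either uncertainty set. Suppose an algorithm, with no memory limit, estimates $Q^*$ within $\epsilon$ from $T$ transitions with probability at least $3/4$ on every instance with $\mu_{\min}\ge\mu_0$ and $t_{\rm hit}\le t_0$. Then, for an absolute constant $C'>0$,*

$$T\ge C'\left(\frac{hH^2}{\mu_0\epsilon^2}+t_0\right).$$

*The same holds for algorithms that return a deterministic $\epsilon$-optimal policy.*

The middle term of (2) is at most the first when $\epsilon\le H/\sqrt h$. This includes every $\epsilon\le\sqrt H$. For constant $R>0$, it is the whole accuracy range up to a constant.

## 6 Conclusion

For contamination and TV uncertainty, the minimax sample complexity for $\epsilon\le H/\sqrt h$ can be attained, up to logarithms, from one trajectory with memory proportional to a Q-table. **Limitations:** We do not know whether the term $h^2/\mu_{\min}$ is necessary under this memory limit. The guarantee is for a new algorithm; the update of Wang and Zou (2021) is standard Q-learning at $R=0$, where a quartic dependence on $H$ is unavoidable (Li et al., 2024). Our constants are large, we report no experiments, and we do not treat function approximation.

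# Supplementary Materials

We use $R\le1/h$ and $1-\gamma\le1/h$ throughout. A subscript $t$ on a table denotes its value just before the transition $(x_t,s_{t+1})$ is processed.

## A Proof of Lemma 1: Reduction of the Robust Bellman Operator

Let $z=\gamma RH\max W$, so that $\Lambda U=U+z$ and $\min_a\Lambda U=W+z$. Since $\sigma_x(W)=\max_{q\in\mathcal K_x}qW+R\max W$,

$$c(x)+\gamma\sigma_x(W+z)=\mathbf TW(x)+\gamma R\max W+\gamma z=\mathbf TW(x)+z .$$

Thus $U\le\mathbf TW$ makes $\Lambda U$ a subsolution for the first map in Theorem 1. Likewise, $U\ge\mathbf TW$ makes it a supersolution for the second map, with $\pi$ greedy. Iterating these monotone contractions gives the two inequalities. The Lipschitz bound follows from $1+\gamma RH=H/h$. ∎

## B Proof of Theorem 2: Certified Bounds

### B.1 Concentration Within a Batch

We need a martingale form of the empirical Bernstein inequality (cf. Maurer and Pontil, 2009).

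**Lemma 2.** *Let $Z_1,\dots,Z_n\in[0,1]$ be adapted to a filtration, with empirical mean $\hat\nu$ and empirical variance $\hat v$. Put*

$$\nu=\frac1n\sum_i\mathbb E_{i-1}Z_i,\qquad v=\frac1n\sum_i\mathbb E_{i-1}[Z_i^2]-\nu^2 .$$

*If $0<\lambda\le1$ and $n\ge4hL/\lambda^2$, then with probability at least $1-(2n+4)e^{-L}$,*

$$|\hat\nu-\nu|\le\lambda(\hat v+1/h),\qquad \hat v\le2v+1/h.\tag{3}$$

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. For adapted $Y_i\in[0,1]$, Markov's inequality for the resulting exponential supermartingales shows that each of

$$\sum Y_i\le2\sum\mathbb E_{i-1}Y_i+L,\qquad \sum\mathbb E_{i-1}Y_i\le2\sum Y_i+2L$$

fails with probability at most $e^{-L}$. Apply both to $Y_i=(Z_i-z)^2$ for all $z\in\{0,1/n,\dots,1\}$. The two sums equal $n[\hat v+(\hat\nu-z)^2]$ and $n[v+(\nu-z)^2]$. Taking $z$ nearest to $\nu$, and then nearest to $\hat\nu$, gives

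$$\hat v\le2v+2L/n,\qquad v\le2\hat v+3L/n .$$

The first of these implies the second claim in (3).

By Jensen's inequality, the conditional variances sum to at most $nv$. Apply $e^y\le1+y+y^2$ to $y=\pm\frac\lambda2(Z_i-\mathbb E_{i-1}Z_i)$. Outside a further event of probability $2e^{-L}$,

$$|\hat\nu-\nu|\le\frac{\lambda v}2+\frac{2L}{\lambda n}\le\lambda\hat v+\frac{4L}{\lambda n}\le\lambda(\hat v+1/h).\qquad∎$$

Apply Lemma 2 to each recorded statistic, conditionally on the history at the first visit of its batch. The filtration is that of $(x_t)$ at successive visits to the pair. Use $\lambda=\kappa$ in update stages and $\lambda_k=2^{-k}\kappa=\kappa D/h$ in reference stages. For this purpose, pad unfinished batches with zeros and ignore batches longer than $T$.

At each time at most one batch begins, and it carries at most $2(1/\kappa+1)=1026$ statistics. Hence (3) holds for all completed batches on an event $\mathcal G$ with

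$$\mathbb P(\mathcal G^c)\le1026\,T\cdot3Te^{-L}\le\delta/2.$$

We work on $\mathcal G$ for the rest of this section.

### B.2 Accuracy of the Grid

**Lemma 3.** *Suppose the reference stage has finished and $0\le B\le W\le\min\{B+D,h\}$. Put $F=(W-B)/D$ and $Z_\eta=[f(W,\eta)-f(B,\eta_x)]/D$. Then*

$$\mathbf TW(x)\le\min_{\eta\in\mathcal E_x}\mathbf T_\eta W(x)\le\mathbf TW(x)+3\kappa D/h,\tag{4}$$

*and for every $\eta\in\mathcal E_x$,*

$$0\le Z_\eta\le1,\qquad p_x(F-Z_\eta)_+\le2/h.\tag{5}$$

*Proof.* For contamination, $\mathbf T_0=\mathbf T$ and $Z_0=(1-R)F$, so both claims hold.

For TV, let $\theta=2\lambda_k/h\le1/h$. Indicator samples have $\hat v\le\hat\nu$. By (3), a bisection test with $\hat\nu\le R$ implies $p_x(B<z)\le R+\theta$. A test with $\hat\nu>R$ implies $p_x(B<z)\ge(1-\lambda_k)R-\lambda_k/h\ge R-\theta$. Therefore

$$p_x(B<l)\le R+\theta,\qquad p_x(B\le r)\ge R-\theta$$

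hold initially and after every test. At the end, $l=\eta_x$ and $r=l+\kappa D$.

The piecewise linear function $g(\eta)=p_x\max\{W,\eta\}-R\eta$ has slope $p_x(W<\eta)-R$. This slope is at most $\theta$ to the left of $l$, at least $-\theta$ to the right of $r+D$, and at least $-R$ everywhere. Take a minimizer of $g$ in $[0,h]$. Projecting it onto $[l,r+D]$ raises $g$ by at most $\theta h=2\kappa D/h$. Rounding the result down to $\mathcal E_x$ raises $g$ by at most $R\kappa D\le\kappa D/h$. Together with (1), this proves (4).

Both $W-B$ and $\eta-\eta_x$ lie in $[0,D]$, so $Z_\eta\in[0,1]$. Finally, $Z_\eta\ge F$ on $\{B\ge\eta_x\}$, and the complement has $p_x$-mass at most $R+\theta\le2/h$. ∎

### B.3 Preservation of the Bellman Inequalities

We prove by induction over updates that

$$U^-\le\mathbf TW^-,\qquad U^+\ge\mathbf TW^+.\tag{6}$$

Initially this holds because $\mathbf T0\ge0$ and $\mathbf Th\le1+(1-1/h)h=h$.

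As long as (6) holds, we have $0\le U^-\le U^*\le U^+\le h$. Each epoch starts with $\|U^+-U^-\|_\infty\le D$. Hence $B\le W^-\le W^+\le\min\{B+D,h\}$ during the epoch, Lemma 3 applies, and clipping has no effect.

Consider an update batch of $x$ with visit times $t_1<\dots<t_m$. Fix a sign and $\eta\in\mathcal E_x$. Let $(\nu,v)$ and $(\nu_0,v_0)$ be the quantities of Lemma 2 for this statistic and for step 2(b), respectively. Define

$$A^\pm_\eta=\frac1m\sum_i\mathbf T_\eta W^\pm_{t_i}(x)=c(x)+\gamma(h\nu_0+D\nu-R\eta).$$

By (3), replacing $\nu_0,\nu$ by their estimates changes this by at most $\kappa D(\hat v_0+\hat v^\pm_\eta+2/h)$. Adding the confidence term and using (3) again gives

$$3\kappa D/h\le\pm(Y^\pm_\eta-A^\pm_\eta)\le4\kappa D(v_0+v+3/h).\tag{7}$$

The operators $\mathbf T_\eta$ are monotone, $W^-$ is nondecreasing in time, and $W^+$ is nonincreasing. So (4) and (7) yield

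$$\min_\eta Y^-_\eta\le\min_\eta\mathbf T_\eta W^-_{t_m}(x)-3\kappa D/h\le\mathbf TW^-_{t_m}(x),\qquad \min_\eta Y^+_\eta\ge\mathbf TW^+_{t_m}(x).$$

The update can only raise $\mathbf TW^-$ and lower $\mathbf TW^+$, so (6) persists. Lemma 1 now gives Theorem 2. ∎

## C Proof of Theorem 3: Finite-Time Analysis

### C.1 A Potential That Absorbs the Variances

Work on $\mathcal G$. Fix an update stage and a sign $\varsigma\in\{+1,-1\}$, and drop the sign from $U,W,Y,A$. Let $\chi=B^2/h^2$. Let $\omega(z)=(1-z)^2$ on $[0,1]$, extended by $1$ to the left and $0$ to the right. Both functions take values in $[0,1]$, and $\omega$ is nonincreasing and 2-Lipschitz. Define

$$\Gamma_s(w)=\frac{\varsigma w}D+5\kappa\left[\omega\Big(\frac{w-B(s)}D\Big)+\chi(s)\right],\qquad \Phi_t(s,a)=\Gamma_s(U_t(s,a))-\frac{\varsigma U^*(s,a)}D .$$

The function $\Gamma_s$ is nondecreasing in $\varsigma w$ and is $(1+10\kappa)/D$-Lipschitz. Since $0\le\varsigma(U_t-U^*)\le D$,

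$$|U_t(x)-U^*(x)|/D\le\Phi_t(x)\le2.\tag{8}$$

**Lemma 4.** *Suppose $x=(s,a)$ has completed a batch of this stage before time $t$, and that batch began at time $u$. Then, for some $q\in\mathcal K_x$,*

$$\Phi_t(x)\le\gamma\sum_{s'}q(s')\max_{a'}\Phi_u(s',a')+75\kappa/h .$$

*Proof.* Fix $\eta\in\mathcal E_x$. Let $Z_i=[f(W_{t_i},\eta)-f(B,\eta_x)]/D$, viewed as a function of the next state, where $u=t_1<\dots<t_m$ are the visit times. By (6) at the start of the epoch, $B(s)\le\mathbf TB(x)$.

*Step 1: the reference variance.* We have $B(s)\le1+p_xB$ and $0\le B\le h$, so $B(s)^2\le(p_xB)^2+2h$. Since $f(\cdot,\eta_x)$ is 1-Lipschitz, $h^2v_0\le p_xB^2-(p_xB)^2$. Hence

$$v_0+\chi(s)\le p_x\chi+2/h.\tag{9}$$

*Step 2: the update variance.* Since $\nu\le1$, $\eta-\eta_x\le D$ and $1-\gamma+\gamma R=1/h$,

$$A_\eta=\mathbf T_{\eta_x}B(x)+\gamma D\nu-\gamma R(\eta-\eta_x)\ge B(s)+D(\nu-1/h).$$

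Also $v+(1-\nu)^2=\frac1m\sum_ip_x(1-Z_i)^2$. Hence

$$v+\omega\Big(\frac{A_\eta-B(s)}D\Big)\le\frac1m\sum_ip_x\omega(Z_i)+\frac2h.\tag{10}$$

*Step 3: absorbing the confidence term.* By (7) and $4(1+10\kappa)\le5$, we have $\Gamma_s(Y_\eta)\le\Gamma_s(A_\eta)+5\kappa(v_0+v+3/h)$. Insert (9), (10) and $\omega\le\gamma\omega+1/h$ to get

$$\Gamma_s(Y_\eta)\le\frac1m\sum_i\left[\frac{\varsigma\mathbf T_\eta W_{t_i}(x)}D+5\kappa\gamma\,p_x\omega(Z_i)\right]+5\kappa\Big(p_x\chi+\frac8h\Big).$$

Up to a term independent of $i$, the bracket equals $\gamma p_x[\varsigma Z_i+5\kappa\omega(Z_i)]$. This is nondecreasing in $\varsigma Z_i$, and $\varsigma Z_i$ is pointwise nonincreasing in $i$. So the bracket is largest at $i=1$. With $F=(W_u-B)/D$, (5) gives $p_x\omega(Z_1)\le p_x\omega(F)+4/h$. Thus

$$\Gamma_s(Y_\eta)\le\varsigma\mathbf T_\eta W_u(x)/D+5\kappa\big[p_x(\omega(F)+\chi)+12/h\big].$$

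*Step 4: choosing $\eta$.* If $\varsigma=+1$, take $\eta\in\mathcal E_x$ minimizing $\mathbf T_\eta W_u(x)$. If $\varsigma=-1$, take $\eta$ minimizing $Y_\eta$. In both cases the update rule gives $\varsigma U_t(x)\le\varsigma Y_\eta$, and (4) gives $\varsigma\mathbf T_\eta W_u(x)\le\varsigma\mathbf TW_u(x)+3\kappa D/h$. Since $U^*=\mathbf TW^*$,

$$\Phi_t(x)\le\varsigma(\mathbf TW_u-\mathbf TW^*)(x)/D+5\kappa\big[p_x(\omega(F)+\chi)+13/h\big].$$

*Step 5: choosing $q$.* Let $q\in\mathcal K_x$ maximize $qW_u$ if $\varsigma=+1$, and $qW^*$ if $\varsigma=-1$. Then $\varsigma(\mathbf TW_u-\mathbf TW^*)(x)\le\gamma q[\varsigma(W_u-W^*)]$. The measure $p_x-\gamma q$ is nonnegative with mass $1/h$, so $p_x(\omega(F)+\chi)\le\gamma q(\omega(F)+\chi)+2/h$. Therefore

$$\Phi_t(x)\le\gamma\sum_{s'}q(s')\left[\Gamma_{s'}(W_u(s'))-\frac{\varsigma W^*(s')}D\right]+\frac{75\kappa}h .$$

The bracket is at most $\Phi_u(s',a')$, where $a'$ minimizes $U^*(s',\cdot)$ if $\varsigma=+1$ and minimizes $U_u(s',\cdot)$ if $\varsigma=-1$. ∎

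### C.2 Visit Counts

Let $N_t(x)$ and $N_t(s)$ count visits at times $0,\dots,t-1$. With $\mu(s)=\sum_a\mu(s,a)$, define the local times

$$\ell_t(x)=N_t(x)/\mu(x),\qquad \ell_t(s)=N_t(s)/\mu(s)=\sum_a\pi_b(a|s)\ell_t(s,a).$$

The next two lemmas hold from any initial state.

**Lemma 5.** *For each $x$ and each fixed $t\ge8Lt_{\rm hit}/\kappa^2$, we have $\mathbb P(|\ell_t(x)-t|>\kappa t)\le4e^{-L}$. If the chain is aperiodic, then $t_{\rm hit}\le2t_{\rm mix}/\mu_{\min}$.*

*Proof.* Let $\mathsf M$ be the kernel of $(x_t)$. Let $\xi(y)\in[0,t_{\rm hit}]$ be the expected time to reach $x$ from $y$, with $\xi(x)=0$. The mean return time to $x$ is $1/\mu(x)$, so

$$\mathsf M\xi=\xi-1+\mathbf 1_x/\mu(x).\tag{11}$$

Take $\lambda=\pm\kappa/(4t_{\rm hit})$ and $g=1+\lambda\xi$. Then $g(x)=1$, $g\ge1/2$ and $\max g\le2\min g$. By (11),

$$\frac{\mathsf Mg}g=1-\frac\lambda g+\frac{\lambda\mathbf 1_x}{\mu(x)}\le\exp\Big(-\lambda+2\lambda^2t_{\rm hit}+\frac{\lambda\mathbf 1_x}{\mu(x)}\Big).$$

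So $g(x_t)\exp\big(\lambda(t-\ell_t(x))-2\lambda^2t_{\rm hit}t\big)$ is a supermartingale. Markov's inequality bounds each tail by $2\exp(-\kappa^2t/(8t_{\rm hit}))$.

In the aperiodic case, iterating (11) gives

$$\xi(y)=\xi(y)-\xi(x)=\frac1{\mu(x)}\sum_{t\ge0}\big[\mathsf M^t(x,x)-\mathsf M^t(y,x)\big].$$

The $t$-th term is at most $2^{-\lfloor t/t_{\rm mix}\rfloor}$, so $\xi(y)\le2t_{\rm mix}/\mu_{\min}$. The mean return time obeys the same bound. ∎

Lemma 5 alone would need $t$ of order $h^2t_{\rm hit}$ to match local times to relative accuracy $1/h$. The following one-sided comparison does not involve $t_{\rm hit}$.

**Lemma 6.** *Fix $x=(s,a)$ and $\lambda\in(0,1)$. With probability at least $1-2e^{-L}$, for all $t\ge0$,*

$$\ell_t(x)\ge(1-\lambda)\ell_t(s)-\frac{L}{\lambda\mu(x)},\qquad \sum_{s'}p_x(s')\ell_t(s')\ge(1-\lambda)\ell_t(x)-\frac{1+L/\lambda}{\mu(x)} .$$

*Proof.* Let $Y_j\ge0$ be i.i.d. with mean $\nu$ and $\mathbb EY_j^2\le2\nu$. Then $\mathbb Ee^{-\lambda Y_j}\le1-\lambda\nu+\lambda^2\nu\le e^{-\lambda(1-\lambda)\nu}$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-L}$,

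$$\sum_{j\le n}Y_j\ge(1-\lambda)\nu n-L/\lambda\quad\text{for all }n\ge0.\tag{12}$$

For the first claim, let $Y_j$ indicate that action $a$ is taken at the $j$-th visit to $s$. Take $n=N_t(s)$ and divide by $\mu(x)=\mu(s)\pi_b(a|s)$.

For the second claim, let $g(z)=p_x(z)/\mu(z)$, so that its left side is $\sum_{i<t}g(s_i)$. Consider an excursion that starts at $x_0=x$ and first returns to $x$ at time $\varrho\ge1$. Put $G=\sum_{i=1}^{\varrho}g(s_i)$. The expected number of visits to $z$ at times $1,\dots,\varrho$ is $\mu(z)/\mu(x)$. Hence, for any function $\varphi$ on $\mathcal S$,

$$\mathbb E\sum_{i=1}^\varrho g(s_i)\varphi(s_i)=\frac{p_x\varphi}{\mu(x)}.\tag{13}$$

In particular, $\mathbb EG=1/\mu(x)$.

Now let $\varphi(z)$ be the expected sum of $g(s_i)$, starting from $s_0=z$, up to and including the first $i\ge0$ with $x_i=x$. The excursion has $s_1\sim p_x$, so $p_x\varphi=\mathbb EG$. As in Kac's moment formula (Fitzsimmons and Pitman, 1999), the Markov property and (13) give

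$$\mathbb EG^2\le2\,\mathbb E\sum_{i=1}^\varrho g(s_i)\sum_{j=i}^\varrho g(s_j)=2\,\mathbb E\sum_{i=1}^\varrho g(s_i)\varphi(s_i)=\frac2{\mu(x)^2}.$$

Thus the values of $\mu(x)G$ on successive excursions are i.i.d. with mean 1 and second moment at most 2. At least $N_t(x)-1$ excursions end before time $t$. Apply (12) and divide by $\mu(x)$. ∎

### C.3 Length of an Update Stage

Let

$$\tau=\left\lceil\frac{6hm}{\kappa\mu_{\min}}+\frac{8Lt_{\rm hit}}{\kappa^2}\right\rceil .$$

Restart time and all counts at the beginning of an update stage.

**Lemma 7.** *Suppose that $\mathcal G$ holds, and that for all $x$ we have $|\ell_\tau(x)-\tau|\le\kappa\tau$ and the inequalities of Lemma 6 with $\lambda=\kappa/(4h)$. If at least $\tau$ transitions remain in the budget, the stage finishes within $\tau$ transitions.*

*Proof.* Suppose it has not finished before time $\tau$. For $t\le\tau$, put

$$\psi_t(s)=1-\frac{\ell_t(s)}{(1+\kappa)\tau}.$$

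Then $0\le\psi_t\le1$, $\psi_0=1$ and $\psi_\tau\le2\kappa$.

Let $x=(s,a)$ and $u\le t\le\tau$ satisfy $N_t(x)-N_u(x)\le2m-1$. Apply the second inequality of Lemma 6 at time $u$ and the first at time $t$:

$$\sum_{s'}p_x(s')\ell_u(s')\ge(1-\lambda)\ell_t(x)-\frac{2m+L/\lambda}{\mu(x)}\ge(1-2\lambda)\ell_t(s)-\frac{2m+2L/\lambda}{\mu_{\min}} .$$

We have $2L/\lambda\le m$, $3m/\mu_{\min}\le\kappa\tau/(2h)$ and $2\lambda=\kappa/(2h)$. It follows that

$$p_x\psi_u\le\psi_t(s)+\kappa/h.\tag{14}$$

We show by induction on $t\le\tau$ that, for either sign and all $x=(s,a)$,

$$\Phi_t(x)\le2\psi_t(s)+77\kappa.\tag{15}$$

If $N_t(x)<m$, then (14) with $u=0$ gives $\psi_t(s)\ge1-\kappa$, and (15) follows from (8).

Otherwise, let $u<t$ be the start of the last completed batch of $x$, so that (14) applies. In Lemma 4, $\gamma q\le p_x$ and $\gamma q$ has mass $1-1/h$. Since $\psi_u\ge0$, the induction hypothesis gives

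$$\Phi_t(x)\le2p_x\psi_u+77\kappa(1-1/h)+75\kappa/h\le2\psi_t(s)+77\kappa .$$

At $t=\tau$, (8) and (15) give $\|U^\pm_\tau-U^*\|_\infty\le81\kappa D<D/4$. The stage therefore ends. ∎

### C.4 Finite-Time Error Bound

Let $K=\lceil\log_2(H/\epsilon)\rceil$. The reference stage of epoch $k$ needs at most $(k+10)4^km$ visits to each pair. Outside the failure events of Lemma 5, it ends within

$$\tau_k=\left\lceil\frac{2(k+10)4^km}{\mu_{\min}}+\frac{8Lt_{\rm hit}}{\kappa^2}\right\rceil$$

transitions.

Each stage starts at a stopping time that is determined before the next action is drawn. By the strong Markov property, Lemmas 5 and 6 apply from that time. Each epoch uses Lemma 5 twice and Lemma 6 once per pair. Over $K\le T$ epochs, the total failure probability is at most $10K|\mathcal S||\mathcal A|e^{-L}\le\delta/2$.

Since $4^{K-1}\le H^2/\epsilon^2$ and $m=O(hL)$,

$$\sum_{k<K}(\tau_k+\tau)=O\left(KL\Big(\frac{hH^2}{\mu_{\min}\epsilon^2}+\frac{h^2}{\mu_{\min}}+t_{\rm hit}\Big)\right).$$

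By (2), this is at most $T$ when $C$ is large enough. Intersect the events above with $\mathcal G$ and apply Lemma 7 epoch by epoch. With probability at least $1-\delta$, the first $K$ epochs finish within the budget.

From then on, $\|U^+-U^-\|_\infty\le2^{-K}h\le\epsilon h/H$. Lemma 1 gives $\|Q^+-Q^-\|_\infty\le\epsilon$. Finally,

$$V^*(s)\le V^{\hat\pi}(s)\le Q^+(s,\hat\pi(s))=\min_aQ^+(s,a)\le V^*(s)+\epsilon.\qquad∎$$

## D Proof of Theorem 4: Lower Bound

**The instances.** Take states $\{0,1\}$, actions $\{1,2\}$, uniform $\pi_b$, and $s_0=0$. In state 0, both actions cost 0 and lead to state 1 with probability $b\le1/(2h)$. In state 1, action $j$ costs $c_j$ and leads to state 0 with probability $e_j\ge2b$. Note that $1/h\le3/4$.

Let $\bar e=(e_1+e_2)/2$. Then $\mu(1,j)=b/(2(\bar e+b))$ and $\mu(0,j)\ge1/4$. The next visit to a given state takes expected time at most $1+1/b$, and each visit selects a given action with probability $1/2$. Hence $t_{\rm hit}\le4/b$.

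Consider the policy that plays $j$ in state 1. Set $(\alpha,b')=((1-R)e_j,(1-R)b)$ for contamination and $(\alpha,b')=((e_j-R)_+,b)$ for TV. When $d=W(1)-W(0)\ge0$, the policy's fixed-point equations for $\mathbf T$ read

$$W(1)/h=c_j-\gamma\alpha d,\qquad W(0)/h=\gamma b'd .$$

With $w=1/h+\gamma b'\in[1/h,3/(2h)]$, they are solved by $d=c_j/(w+\gamma\alpha)$, which is indeed nonnegative. Lemma 1, applied to the MDP restricted to this policy, gives its robust value at state 1:

$$V_j=\frac{Hc_jw}{w+\gamma\alpha},\qquad V^*(1)=\min\{V_1,V_2\}.$$

We construct two pairs of instances. Within each pair $V_1$ is the same, while $V_2\ge V_1+3\epsilon$ in one instance and $V_2\le V_1-3\epsilon$ in the other. An $\epsilon$-accurate Q-function or a deterministic $\epsilon$-optimal policy then identifies the instance. So the two laws of the data must be at TV distance at least $1/2$.

**The statistical term.** Let $\Delta=96\epsilon/(hH)\le1/(12h)$, and take

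$$c_1=c_2=1,\qquad b=4\mu_0/h,\qquad e_1=1/h+\Delta,\qquad e_2\in\{1/h,\ 1/h+2\Delta\}.$$

Then $R\le e_j\le7/(6h)\le7/8$, $\mu_{\min}\ge\mu_0$, and $t_{\rm hit}\le h/\mu_0\le t_0$. On this range, $\partial\alpha/\partial e_j\ge1/2$ and $w+\gamma\alpha\le8/(3h)$. Therefore $-\partial V_j/\partial e_j\ge Hh/32$, which gives the required separation of $3\epsilon$.

By induction on $t$, $\mathbb P(s_t=1)\le b/\bar e\le4\mu_0$. So the pair $(1,2)$ is visited at most $2\mu_0T$ times in expectation. Each visit contributes at most $4\Delta^2/(e_2(1-e_2))\le32h\Delta^2$ to the KL divergence between the two laws. Pinsker's inequality forces $64\mu_0Th\Delta^2\ge1/2$, that is,

$$T\ge\frac{hH^2}{128\cdot96^2\,\mu_0\epsilon^2}.$$

**The exploration term.** Take

$$b=4/t_0,\qquad e_1=e_2=1/(\mu_0t_0)\le1/h,\qquad c_1=1/2,\qquad c_2\in\{0,1\}.$$

Again $\mu_{\min}\ge\mu_0$ and $t_{\rm hit}\le t_0$. Since $\gamma\alpha\le w$, we have $|V_2-V_1|\ge H/4\ge3\epsilon$. Costs are observed only along the trajectory, so the two instances generate identical data until state 1 is reached. This happens within $T$ steps with probability at most $bT$. Hence $T\ge t_0/8$.

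Averaging the two lower bounds proves the theorem. ∎
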